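# Sine-Kernel Unitary Spectra with a Noiseless Form Factor on the Heisenberg Time Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral form factor of a Haar random $D\times D$ unitary fluctuates as strongly as its mean. Its moments, including their $1/D$ corrections, can be computed from the sine kernel and are often regarded as universal. We show that they are not a consequence of local sine-kernel statistics. We construct a sequence of unitary matrices whose level correlations of every order, averaged along the spectrum, converge to the sine-kernel determinants. For any fixed $C$, their unaveraged form factor equals $(1+o(1))\min(t,D)$ at every integer time $1\le t\le CD$. More generally, every law on $[0,\infty)$ with mean one is the limiting noise law, in the same time window, of an ensemble with these level correlations. The proof combines stationary phase, the independence of Gauss sums, and discrepancy theory. It gives no rate of convergence.

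## I. Introduction

The spectral form factor of a $D\times D$ unitary $U$,

$$\mathrm{SFF}(t)=|\operatorname{tr}U^t|^2,\qquad t=1,2,\dots,$$

looks very different before and after averaging. In the circular unitary ensemble (CUE), its mean is the ramp and plateau $Dz(\tau)$, where $\tau=t/D$ and $z(\tau)=\min(\tau,1)$. A single sample scatters around this curve by an amount comparable to the curve itself, however large $D$ is. Since Prange's work [1], this noise has been considered part of the phenomenology of quantum chaos.

Altland, Divi, Micklitz, Pappalardi and Rezaei [2] studied the noise beyond leading order. Confirming a result of Haake, Sommers and Weber [3], they obtain for the CUE

$$\overline{\mathrm{SFF}^2}=2D^2z(\tau)^2+D\,[z(2\tau)-2z(\tau)].\tag{1}$$

One of their two derivations starts from the sine kernel. They propose such corrections as benchmarks of chaos, and ask how universal they are outside random matrix theory.

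Random matrix universality usually means that level correlations on the scale of the mean spacing converge to sine-kernel determinants. The natural extension of Eq. (1) would cover all ensembles with this property and the correct mean form factor. We show that no part of Eq. (1) extends that far. The noise can have any distribution of mean one, and it can be absent altogether.

The departures from Eq. (1) known to us in chaotic systems increase the noise. They arise from an additional symmetry in the self-dual kicked Ising chain [4], and from corrections to the higher moments in the SYK model [5]. Deterministic spectra such as $E_n=\log n$ have a linear ramp, but that ramp fluctuates and the levels lack random matrix statistics [6]. In Turán's power sum problem, difference sets give spectra with an exactly constant form factor [7], and hence with no ramp.

The closest mathematical relatives of our problem are flat polynomials [8,9], including the recent ultraflat polynomials with coefficients $\pm1$ [10]. We take our broad strategy from that literature: spread Fourier mass by chirps, repair the gaps, and round by a discrepancy theorem. Here we must also prescribe the local correlations of all orders, and keep the *relative* error small down to $t=1$. Lemmas 3 and 5 are the tools for these two tasks.

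After stating the results, we introduce the tools in Secs. II and III and construct the spectra in Sec. IV. Auxiliary proofs are in the appendices.

### A. Summary of results

Write $e(x)=e^{2\pi ix}$ and $\mathbb T=\mathbb R/\mathbb Z$. Let $U$ have eigenvalues $e(\theta_i)$, and extend the levels $\theta_i$ periodically to the real line. A *test function of order* $k\ge2$ is a continuous, compactly supported function $f$ on $\mathbb R^{k-1}$. Define

$$\mathcal R[U;f]=\frac1D\sum f\big(D(\theta_2-\theta_1),\dots,D(\theta_k-\theta_1)\big),$$

where the sum is over $k$-tuples of distinct levels, counted with multiplicity, with $\theta_1\in[0,1)$. A sequence $U_D$ has *sine-kernel statistics* if, for every test function,

$$\mathcal R[U_D;f]\to\mathcal R_{\sin}[f]=\int f(x_2,\dots,x_k)\det\left[\frac{\sin\pi(x_i-x_j)}{\pi(x_i-x_j)}\right]_{i,j=1}^k dx_2\cdots dx_k,$$

with $x_1=0$. The CUE average of $\mathcal R[U;f]$ has this limit [11].

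**Theorem 1 (no noise).** *There is a sequence $U_D\in\mathrm U(D)$ with sine-kernel statistics such that, for every fixed $C$,*

$$\max_{t\in\mathbb N,\ 1\le t\le CD}\left|\frac{|\operatorname{tr}U_D^t|^2}{\min(t,D)}-1\right|\longrightarrow0\qquad(D\to\infty).$$

The form factor here is averaged neither over samples nor over time.

**Theorem 2 (any noise).** *Let $\xi\ge0$ be a random variable with mean one. There is a sequence of ensembles on $\mathrm U(D)$ with the following properties.*

1. *Every sequence obtained by choosing one member of each ensemble has sine-kernel statistics.*
2. *For every fixed $C$ and any integers $1\le t_D\le CD$, the ratio $\mathrm{SFF}(t_D)/\min(t_D,D)$ converges in law to $\xi$.*
3. *If $n\ge1$ and $\mathbb E\xi^n<\infty$, then $\overline{\mathrm{SFF}(t)^n}=(\mathbb E\xi^n+o(1))\min(t,D)^n$, uniformly over integers $1\le t\le CD$.*

The leading coefficient $2$ in Eq. (1) can therefore be replaced by any number in $[1,\infty)$. The Cauchy–Schwarz inequality is the only restriction. The subleading term is not fixed either, even when the level correlations and the mean agree with the CUE through order $1/D$.

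**Corollary.** *For every real $\lambda$ there are ensembles whose average of $\mathcal R[U;f]$ differs from the CUE average by $o(1/D)$ for each test function, and for which*

$$\overline{\mathrm{SFF}}=(1+o(1/D))\min(t,D),$$

$$\frac1D\Big(\overline{\mathrm{SFF}^2}-2\,\overline{\mathrm{SFF}}^{\,2}\Big)=z(2\tau)-2z(\tau)+\lambda z(\tau)^2+o(1),$$

*uniformly over integers $1\le t\le CD$, for every fixed $C$.*

The ensembles can be made invariant under conjugation and under a global phase, since neither operation changes $\mathcal R$ or the SFF.

These results are consistent with Ref. [2]. In the CUE, the determinant formula holds at all level separations. The second moment of the SFF also involves pairs of levels that are far from each other, and the local limit does not control those.

The construction works as follows. We divide the circle into $p$ cells and fill each with many slowly contracting copies of a small CUE spectrum. This fixes the local statistics. At a given time, many harmonics of the small spectra contribute to $\operatorname{tr}U^t$, and their interference produces noise. We choose the sample and its rotation in each cell so that, at most times, one harmonic survives with the desired amplitude. A small proportion of extra levels repairs the remaining times.

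## II. Separating harmonics by Gauss sums

### A. Two known inputs

The first input is the standard stationary phase estimate [12, Sec. 7.7].

**Lemma 1.** *Let $\phi$ be real and smooth on an open interval, with $\phi''>0$. Let $a$ be smooth with compact support in that interval. For $\lambda\ge1$ and $v\in\mathbb R$,*

$$\left|\int a(x)\,e\big(\lambda(\phi(x)-vx)\big)\,dx\right|=\frac{|a(x_v)|}{\sqrt{\lambda\phi''(x_v)}}+O_{a,\phi}\!\left(\frac{\lambda^{-3/2}}{(1+|v|)^2}\right).$$

*Here $\phi'(x_v)=v$, and the main term is zero if there is no such point.*

The decay in $v$ comes from two integrations by parts when $v$ is away from $\phi'(\operatorname{supp}a)$.

The second input concerns Gauss sums. For a prime $p$ and a character $\chi$ of $\mathbb F_p^\times$, put

$$g(\chi)=p^{-1/2}\sum_{j\ne0}\chi(j)e(j/p).$$

Then $|g(\chi)|\le1$, with equality for nontrivial $\chi$. For every $\chi$ and every $s\ne0$,

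$$p^{-1/2}\sum_{j\ne0}\chi(j)e(js/p)=\overline{\chi(s)}\,g(\chi).\tag{2}$$

**Lemma 2.** *Fix $K$. Let $p\to\infty$ through primes $p\equiv1\pmod{K!}$, and choose $\chi$ uniformly. Then $g(\chi),g(\chi^2),\dots,g(\chi^K)$ converge jointly in law to independent uniform points of the unit circle.*

This is a prime-field form of a result of Rojas-León [13, Cor. 2]. Appendix A derives it from a bound of Katz.

### B. The separation lemma

By Eq. (2), the Fourier transform on $\mathbb F_p$ multiplies the powers of a character by phases. By Lemma 2, we may choose those phases freely. This lets us steer different harmonics into prescribed sets. Where needed, we identify $\mathbb T$ with $[0,1)$.

**Lemma 3.** *Let $q$ be smooth and positive on $\mathbb T$. For each $n$ in a subset of $\{1,\dots,N\}$, let $A_n\ne0$ be a smooth complex function with compact support in $(0,1)$, and let $E_n\subset\mathbb T$ be an arc of positive length. Let $B_n$ be the multiple of $q\mathbf 1_{E_n}$ with $\int B_n=\int|A_n|^2$.*

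*For every $\epsilon>0$ there are a prime $p$, a homomorphism $y:\mathbb F_p^\times\to\mathbb T$ with more than $1/\epsilon$ values, and phases $\omega_j\in\mathbb T$, such that the sums*

$$S_n(s)=p^{-1/2}\sum_{j\in\mathbb F_p^\times}A_n(y(j))\,e(n\omega_j+js/p)\tag{3}$$

*satisfy $|S_n(0)|\le\epsilon$ and*

$$|S_n(s)|\le\sqrt{B_n(y(s))}+\epsilon\quad\text{for all }s\ne0,$$

$$|S_n(s)|\ge\sqrt{B_n(y(s))}-\epsilon\quad\text{for all but }\epsilon p\text{ values }s\ne0.$$

*Proof.* We choose a small $\gamma>0$, then a large integer $Q$, and finally a large prime $p$.

*Two functions with the same Fourier moduli.* Lift $E_n$ to the real line. Let $Y_n$ be the increasing diffeomorphism from $(0,1)$ onto its interior determined by

$$(1+\gamma)B_n(Y_n(x))\,Y_n'(x)=|A_n(x)|^2+\gamma\int|A_n|^2.$$

Choose $\Psi_n$ with $\Psi_n'(Y_n(x))=nx$, so that $\Psi_n''(Y_n)=n/Y_n'$. Define smooth functions on $\mathbb T$ by

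$$G_n(x)=A_n(x)\,e(Qnx^2/2),\qquad H_n(Y_n(x))=\frac{A_n(x)}{\sqrt{Y_n'(x)}}\,e\big(Q\Psi_n(Y_n(x))\big),$$

with $H_n=0$ outside $E_n$. The modulus of $H_n$ does not depend on $Q$, and

$$|H_n|^2\le(1+\gamma)B_n,\qquad\int|H_n|^2=\int B_n.\tag{4}$$

Write $G_n(x)=\sum_kG_{n,k}e(kx)$, and likewise for $H_n$. Lemma 1, with $\lambda=Q$ and $v=k/Q$, gives the same main term for $|G_{n,k}|$ and $|H_{n,k}|$. It equals $|A_n(k/(nQ))|/\sqrt{nQ}$ for $0<k<nQ$, and zero otherwise. Summing over $k$, we obtain $\sum_k|G_{n,k}|=O(Q^{1/2})$ and

$$\sum_{1\le k\le NQ}\big||G_{n,k}|-|H_{n,k}|\big|+\sum_{k\notin[1,NQ]}\big(|G_{n,k}|+|H_{n,k}|\big)=O(Q^{-1/2}).\tag{5}$$

*Choosing the phases.* Put $M=N+1$. The exponents $n+Mk$, for $1\le n\le N$ and $1\le k\le NQ$, are distinct positive integers. Choose unit complex numbers $\zeta_{n,k}$ such that $G_{n,k}\zeta_{n,k}$ has the argument of $\overline{H_{n,k}}$. By Lemma 2, there are arbitrarily large primes for which a proportion of characters bounded away from zero satisfy

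$$|g(\chi^{n+Mk})-\zeta_{n,k}|\le1/Q$$

for all these $n,k$. At most $p^{2/3}$ characters have order below $p^{1/3}$. We can therefore take such a $\chi$ of order at least $p^{1/3}$.

Write $\chi(j)=e(\alpha(j))$, and set

$$y(j)=M\alpha(j)\bmod1,\qquad\omega_j=\alpha(j)+Qy(j)^2/2.$$

The homomorphism $y$ has at least $p^{1/3}/M$ values, and

$$A_n(y(j))\,e(n\omega_j)=\sum_kG_{n,k}\,\chi^{n+Mk}(j).$$

For $s\ne0$, Eqs. (2) and (5) give, uniformly in $s$ and $p$,

$$\chi^n(s)S_n(s)=\sum_kG_{n,k}\,g(\chi^{n+Mk})\,e(-ky(s))=\overline{H_n(y(s))}+O(Q^{-1/2}).$$

*The three bounds.* The upper bound now follows from Eq. (4). That equation also implies

$$\int\big(|H_n|-\sqrt{B_n}\big)^2\le\int\big||H_n|^2-B_n\big|\le2\gamma\int B_n.$$

The average of the first integrand over the points $y(s)$ is a Riemann sum, which converges to the integral as $p\to\infty$. For small $\gamma$, Chebyshev's inequality gives the lower bound.

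Finally, $S_n(0)$ receives contributions only from those $k$ for which the order of $\chi$ divides the nonzero integer $n+Mk$. Such $k$ satisfy $|k|\ge p^{1/3}/M-1$, and each contributes at most $\sqrt p\,|G_{n,k}|$. Since $G_n$ is smooth, the total tends to zero as $p\to\infty$. ∎

## III. Replacing a density by levels

We use a weighted form of Spencer's theorem [14].

**Lemma 4.** *Let $(a_{ji})$ be a finite real matrix with $m$ columns and $|a_{ji}|\le1$. Let $d_j>0$ satisfy $\sum_j1/d_j\le1$. There are signs $\varepsilon_i$ such that, for every $j$,*

$$\Big|\sum_i\varepsilon_ia_{ji}\Big|\le c\sqrt{m\log(2+d_j/m)},$$

*where $c$ is an absolute constant.*

For a measure on $\mathbb T$, write $\hat\nu(t)=\int e(t\theta)\,d\nu(\theta)$. Suppose we replace a smooth density by levels with spacing about $\ell$. This produces errors of order $\sqrt t$ near $t=1/\ell$, which are as large as the ramp amplitude itself. The next lemma shows that the error becomes relatively small if the spacings are spread over many scales.

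**Lemma 5.** *Let $\nu_i$ be finitely many probability measures on $\mathbb T$, each supported on a closed arc of length $\ell_i>0$. Let $\delta\le1$, and suppose that for every integer $k$,*

$$\sum_{i:\ 2^{-k-1}<\ell_i\le2^{-k}}\ell_i\le\delta.$$

*For any $T$ one can choose a point $\theta_i$ in each arc such that*

$$\Big|\sum_i\big(e(t\theta_i)-\hat\nu_i(t)\big)\Big|\le c\,\delta^{3/8}\sqrt t\qquad(t=1,\dots,T),$$

*where $c$ is an absolute constant.*

Both lemmas are proved in Appendix B.

## IV. Construction of the spectra

The theorems follow from a statement at fixed accuracy.

**Proposition.** *Fix an integer $C\ge1$, a smooth positive function $q$ on $\mathbb T$ with $\int q=1$, finitely many test functions, and $\epsilon>0$. There are a prime $p$ and a homomorphism $y:\mathbb F_p^\times\to\mathbb T$ with more than $1/\epsilon$ values for which the following holds.*

*For all large $D$ and every $h\in\mathbb F_p^\times$, some diagonal $U\in\mathrm U(D)$ satisfies $|\mathcal R[U;f]-\mathcal R_{\sin}[f]|\le\epsilon$ for the given test functions, and*

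$$|\mathrm{SFF}(t)/Z_t-1|\le\epsilon\qquad(t=1,\dots,CD).$$

*Here $Z_t=\min(t,D)\,q(y_t)$, with $y_t=y(ht)$ if $p\nmid t$ and $y_t=y(h)$ if $p\mid t$.*

The parameters below are chosen in the order $I$, $L$, $J$, $\epsilon'$, $p$, $D$. Constants in $O(\cdot)$ depend only on $C$, $q$ and the test functions, unless a subscript indicates otherwise. The symbol $o(1)$ refers to $D\to\infty$ with all other parameters fixed, uniformly in $0\le t\le CD$.

### A. Parameters and CUE samples

Let $I$ be a large integer, and put

$$\sigma_i=2^{-I-i}\quad(0\le i<I),\qquad\sigma=\sigma_0,\qquad\eta=2^{-10I},\qquad n_0=I/\eta^2.$$

Each $\sigma_i/\eta$ is an integer. Fix a smooth $1$-periodic function $b$ with values in $[0,1]$. It vanishes within distance $\eta$ of the integers and equals one at distance at least $2\eta$.

Suppose the test functions have order at most $k$ and support in $|x|_\infty\le\varrho$. Add to their list the functions

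$$F_l(x)=(1+2\varrho-|x|_\infty)_+\quad\text{on }\mathbb R^{l-1},\qquad2\le l\le2k-1.$$

Call $V\in\mathrm U(L)$ *good* if $\sum_{0<|n|<n_0}|\operatorname{tr}V^n|\le\eta L$. In the CUE, $|\operatorname{tr}V^n|^2$ has mean $\min(n,L)$. By Eq. (1), its second moment is at most $2\min(n,L)^2$. Thus $V$ is good with probability tending to one as $L\to\infty$. By Cauchy–Schwarz, the other matrices carry a vanishing fraction of the mean, uniformly in $n\ge1$.

Take $L\ge n_0/\eta$ large, and put $N=2CL$. The law of large numbers provides $V_0,\dots,V_{J-1}\in\mathrm U(L)$ with simple spectra, all but at most $\eta J$ of them good, such that

$$\frac1J\sum_{a\ \mathrm{good}}|\operatorname{tr}V_a^n|^2=(1+O(\eta))\min(n,L)\qquad(1\le n\le N),\tag{6}$$

$$\Big|\frac1J\sum_a\mathcal R[V_a;f]-\mathcal R_{\sin}[f]\Big|\le\eta\qquad\text{for all listed }f.\tag{7}$$

For $x\in[0,1)$ and $a=\lfloor Jx\rfloor$, let $\beta(x)=b(Jx)$ if $V_a$ is good, and $\beta(x)=0$ otherwise. Put $A_n(x)=\beta(x)\operatorname{tr}V_a^n$.

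The map $P(x)=\int_0^xq$ is a diffeomorphism of $\mathbb T$. For $n_0\le n\le N$, define

$$E_n=P^{-1}\Big(\big[\eta^{-1}\log n,\ \eta^{-1}\log(n+1)\big)\bmod1\Big).$$

The interval in this definition has length $\Delta_n=\eta^{-1}\log(1+1/n)\le\eta/I$. By Eq. (6), the functions $B_n$ of Lemma 3 are

$$B_n=(1+O(\eta))\,n\eta\,\min(n,L)\,q\mathbf 1_{E_n}.\tag{8}$$

Apply Lemma 3 with a small accuracy $\epsilon'\le\min(\epsilon,\eta/N)$. This gives $p$, $y$ and the phases $\omega_j$. We use Eq. (3) to define $S_n$ for all integers $n$, and note the trivial bound $|S_n|\le L\sqrt p$.

Write points of the circle as $\theta=(j+x)/p$, with $0\le j<p$ and $0\le x<1$. Give *cell* $j\ne0$ the label, weight and rotation

$$a_j=\lfloor Jy(j/h)\rfloor,\qquad\beta_j=\beta(y(j/h)),\qquad\tilde\omega_j=\omega_{j/h},$$

where $j/h$ is computed in $\mathbb F_p$. For $j=0$, set all three to zero.

The values of $y$ equidistribute as $\epsilon'\to0$. We take $\epsilon'$ so small that only a proportion $O(\eta)$ of the cells have $\beta_j<1$. We also require Eq. (7) to hold, with error $2\eta$, for the average of $\mathcal R[V_{a_j};f]$ over the cells.

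### B. A weighted spectrum

Divide each cell into $I$ equal *segments*. Let $\phi$ be continuous on $[0,1]$, with $\phi(0)=0$ and

$$\phi'(x)=\exp(\eta x-\sigma_i)\qquad\text{for }i/I<x<(i+1)/I.$$

Then $1-\sigma\le\phi'<1$ and $\phi''=\eta\phi'$ on each segment. The ranges of $\phi'$ on different segments are disjoint.

Put $R=D/(pL)$. Let $X$ consist of the points $(j+x)/p$ for which $e(R\phi(x)-\tilde\omega_j)$ is an eigenvalue of $V_{a_j}$. Let $\mu$ give each such point the weight $\beta_jb(Ix)$. By Poisson summation, on cell $j$,

$$d\mu=\frac DL\,\beta_j\,b(Ix)\,\phi'(x)\sum_{n\in\mathbb Z}\operatorname{tr}V_{a_j}^n\;e\big(n\tilde\omega_j-nR\phi(x)\big)\,d\theta.\tag{9}$$

Denote the part with $|n|<n_0$ by $D\rho(\theta)\,d\theta$. Only good samples have positive weight, so $\rho$ equals $\beta_jb(Ix)\phi'(x)$ times a real factor in $[1-\eta,1+\eta]$. We cancel this part by adding a background:

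$$\nu_0=\mu+D(1-\rho)\,d\theta.$$

Let $\Omega$ be the set where $\beta_j<1$ or $Ix$ is within $2\eta$ of an integer. It is a finite union of arcs, independent of $D$, of measure $O(\eta)$. Points of $X$ outside $\Omega$ have weight one. On segment $i$,

$$\tfrac34\sigma_i\le1-\rho\le1,\qquad\text{and}\qquad1-\rho\le\tfrac54\sigma_i\ \text{ outside }\Omega.\tag{10}$$

### C. One harmonic at a time

We claim that $\hat\nu_0(0)=D+o(1)$, and that for some $c_1=O(1)$,

$$|\hat\nu_0(t)|\le(1+c_1\sigma)\sqrt{Z_t}\qquad\text{for all }1\le t\le CD,\tag{11}$$

$$|\hat\nu_0(t)|\ge(1-c_1\sigma)\sqrt{Z_t}\qquad\text{for all but }O(\eta D)\text{ of these times}.\tag{12}$$

Equation (9) gives

$$\hat\nu_0(t)=D\delta_{t,0}+\sqrt p\sum_{|n|\ge n_0}S_n(ht)\,\Phi_n,$$

$$\Phi_n=R\int_0^1b(Ix)\,\phi'(x)\,e\big(R(L\tau x-n\phi(x))\big)\,dx.$$

Let $x_n$ solve $\phi'(x_n)=L\tau/n$, if a solution exists. Call $n\ge n_0$ *active* if $x_n$ exists and $b(Ix_n)\ne0$. Active indices satisfy $n=(1+O(\sigma))L\tau\le N$.

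Apply Lemma 1 on each segment, with $\lambda=R|n|$ and $v=L\tau/n$. The error in $\Phi_n$ is $O_I(R^{-1/2}|n|^{-3/2})$, which is summable in $n$. Hence

$$\hat\nu_0(t)=D\delta_{t,0}+\sum_{n\ \mathrm{active}}w_nS_n(ht)+o(1),\qquad|w_n|^2=\frac{D\,b(Ix_n)^2\,\phi'(x_n)}{Ln\eta}.\tag{13}$$

At $t=0$ no index is active, which proves the claim about $\hat\nu_0(0)$.

If some index is active, then $L\tau\ge1$, so $|w_n|^2\le D/L\le\min(t,D)$. The errors $\epsilon'$ from Lemma 3 therefore contribute $O(N\epsilon')\sqrt{Z_t}=O(\eta)\sqrt{Z_t}$ in total. The term $o(1)$ is also negligible, since $Z_t\ge\min q>0$. In particular, Eq. (11) holds when $p\mid t$.

Now let $p\nmid t$. For active $n$, Eqs. (8) and (13) give

$$|w_n|^2B_n(y_t)=(1+O(\sigma))\,b(Ix_n)^2\,Z_t\,\mathbf 1_{E_n}(y_t).\tag{14}$$

If $x_n$ lies in segment $i$, then $x_n=\eta^{-1}(\sigma_i+\log(L\tau/n))$. An active $x_n$ is more than $\eta/I$ from the ends of its segment. Thus $x_{n+1}=x_n-\Delta_n$ lies in the same segment, and the intervals $(x_{n+1},x_n]$ of the active indices are disjoint.

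Define $x_*\in[0,1)$ by

$$x_*\equiv\eta^{-1}\log(L\tau)-P(y_t)\pmod1.$$

Because $\sigma_i/\eta$ is an integer, an active index has $y_t\in E_n$ exactly when $x_*\in(x_{n+1},x_n]$. So at most one of the expressions (14) is nonzero. This proves Eq. (11).

For Eq. (12), discard three sets of times:

1. Times with $\tau<n_0/L$. There are at most $\eta D$ of them.
2. Times divisible by $p$, and times for which $ht$ is exceptional in Lemma 3 for some $n$. Their proportion is $O(1/p+N\epsilon')=O(\eta)$.
3. Remaining times for which $Ix_*$ is within $3\eta$ of an integer.

To count the third set, consider $p$ consecutive times. Over them, $\eta^{-1}\log(L\tau)$ changes by $o(1)$, while $y(ht)$ covers the image of $y$ uniformly. The condition confines $y_t$ to $I$ arcs of total length $O(\eta)$. The proportion discarded is therefore $O(\eta+I\epsilon')=O(\eta)$.

At any other time, put $n=\lfloor L\tau/\phi'(x_*)\rfloor\ge n_0$. Then $x_*\le x_n<x_*+\Delta_n$, so $b(Ix_n)=1$ and $y_t\in E_n$. Equation (14) and the lower bound in Lemma 3 prove Eq. (12).

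### D. Repairing the remaining times

Let $\mathcal B$ be the set of $O(\eta D)$ discarded times. For $t\in\mathcal B$, put

$$u_t=i\,e^{i\arg\hat\nu_0(t)}\sqrt{(1+c_1\sigma)^2Z_t-|\hat\nu_0(t)|^2},$$

with any choice of argument if $\hat\nu_0(t)=0$. Then $|u_t|=O(\sqrt D)$, and $|\hat\nu_0(t)\pm u_t|=(1+c_1\sigma)\sqrt{Z_t}$ for either sign. Define

$$\kappa(\theta)=D-\hat\nu_0(0)+2\operatorname{Re}\sum_{t\in\mathcal B}\varepsilon_tu_t\,e(-t\theta).$$

Choose the signs $\varepsilon_t$ by Lemma 4, with one row for each of $7CD$ equally spaced points and all $d_j=7CD$. At those points,

$$|\kappa|=O\big(D\sqrt{\eta\log(1/\eta)}\big)=O(\eta^{1/4}D).$$

The degree of $\kappa$ is at most $CD$. Bernstein's inequality $\|\kappa'\|_\infty\le2\pi CD\|\kappa\|_\infty$ extends the bound to the whole circle, at the cost of a factor two. Since $\eta^{1/4}=2^{-5I/2}$ and $\sigma_i>2^{-2I}$, we have $|\kappa|\le\frac14D\min_i\sigma_i$ for large $I$.

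By Eq. (10), $\nu=\nu_0+\kappa\,d\theta$ is a positive measure. Its mass is exactly $D$, and

$$|\hat\nu(t)|=(1+O(\sigma))\sqrt{Z_t}\qquad\text{for all }1\le t\le CD.\tag{15}$$

### E. From weights to eigenvalues

Keep the atoms of weight one as levels. The rest of $\nu$ has integer mass. Going around the circle, cut it into consecutive pieces of unit mass, splitting atoms where necessary. The pieces are supported on arcs with disjoint interiors. These arcs have positive length, because every remaining atom has weight below one. They have length $o(1)$, because the background density is at least $\frac12D\min_i\sigma_i$.

The arcs that meet $\Omega$ have total length $O(\eta)+o(1)$. Any other arc lies in a single segment $i$, where its piece has no atoms and has density between $\frac12\sigma_iD$ and $\frac32\sigma_iD$. Its length is therefore between $2/(3\sigma_iD)$ and $2/(\sigma_iD)$.

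A dyadic range of lengths is thus reached by at most three values of $i$. The segments with a given $i$ have total measure $1/I$. Lemma 5 applies with $\delta=O(1/I)$ and $T=CD$.

Add the points it provides to the levels already kept. We obtain exactly $D$ levels, which define $U$. Since $\sqrt t=O(\sqrt{Z_t})$ for $t\le CD$, Eq. (15) gives

$$\mathrm{SFF}(t)=\big(1+O(I^{-3/8})\big)Z_t\qquad(1\le t\le CD).$$

For large $I$, this is the form factor estimate of the Proposition.

### F. Local statistics

Define $\mathcal R[X;f]$ as for a spectrum, with the same scale and normalization $D$. Near position $x$ of cell $j$, the set $X$ repeats the spectrum of $V_{a_j}$, with rescaled distances multiplied by $1/\phi'(x)+o(1)$. There are $R\phi'(x)\,dx$ repetitions in $dx$. The number of tuples crossing segment boundaries is bounded as $D\to\infty$. Consequently,

$$\mathcal R[X;f]=\frac1p\sum_j\int_0^1\phi'(x)\,\mathcal R\big[V_{a_j};f(\cdot/\phi'(x))\big]\,dx+o(1).\tag{16}$$

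Let $f$ be one of the original test functions, of order $l$. Uniform continuity gives $|\phi'f(\cdot/\phi')-f|\le\delta_IF_l$, where $\delta_I\to0$ as $I\to\infty$. By the cell version of Eq. (7),

$$\mathcal R[X;f]=\mathcal R_{\sin}[f]+O(\delta_I+\eta).$$

Also $F_l(\cdot/\phi')\le F_l$, so Eq. (16) gives $\mathcal R[X;F_l]=O(1)$ for $2\le l\le2k-1$.

It remains to compare $X$ with the spectrum of $U$. The set $X$ has $(1-O(\sigma))D$ points, of which $O(\eta D)$ lie in $\Omega$. Hence only $O(\sigma D)$ points were removed or added in Sec. IV E.

Partition the circle into arcs of length between $\varrho/D$ and $2\varrho/D$, and let $m_\alpha$ count the points of $X$ in arc $\alpha$. The bounds on $\mathcal R[X;F_l]$ imply

$$\sum_\alpha(1+m_\alpha)^{2k-1}=O(D).$$

We added one point per unit of mass, and the background density is at most $2D$. So arc $\alpha$ contains at most $m_\alpha+O(1)$ added points.

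For each old or added point $\theta$, let $N_\theta$ count all old and added points within $2\varrho/D$ of it. The preceding bounds give $\sum_\theta N_\theta^{2k-2}=O(D)$. By Cauchy–Schwarz,

$$|\mathcal R[U;f]-\mathcal R[X;f]|\le\frac{k\|f\|_\infty}D\sum_{\theta\ \text{removed or added}}N_\theta^{k-1}=O(\sqrt\sigma).$$

Taking $I$ large completes the proof of the Proposition. ∎

### G. Proofs of the theorems and the corollary

Represent $\xi$ as $\tilde\xi(Y)$, with $Y$ uniform on $\mathbb T$. Let $q_r$ be the convolution of $\tilde\xi$ with the Poisson kernel of radius $1-1/r$. It is smooth and positive, and has mean one. As $r\to\infty$, it converges to $\tilde\xi$ in every $L^n$, $1\le n<\infty$, that contains $\tilde\xi$.

Fix a countable list of test functions that is uniformly dense among those of each order supported in each integer box. Apply the Proposition with $C=r$, $q=q_r$, the first $r$ test functions, and an accuracy $\epsilon_r\le1/r$. Choosing $h$ uniformly defines an ensemble.

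For every $t$, the variable $y_t$ is uniform on a subgroup of $\mathbb T$ with more than $1/\epsilon_r$ elements. It can therefore be coupled to $Y$ within distance $\epsilon_r$. For small enough $\epsilon_r$, this coupling gives

$$\left|\frac{\mathrm{SFF}(t)}{\min(t,D)}-q_r(Y)\right|\le\frac1r\qquad(1\le t\le rD).$$

Let $r=r(D)$ tend to infinity so slowly that the Proposition applies at dimension $D$. Properties 2 and 3 of Theorem 2 follow from the $L^n$ convergence of $q_r$.

Property 1 holds for the listed test functions. It extends to all test functions by uniform approximation. Indeed, we may include in the list a nonnegative majorant of the indicator of each box, and these majorants control the approximation error. This proves Theorem 2.

For Theorem 1, take $\xi=1$, so that $q_r=1$, and choose any member of each ensemble.

For the Corollary, take $\xi=1$ if $\lambda\le0$. If $\lambda>0$, let $\xi$ equal $3$ with probability $1/3$ and $0$ otherwise. In both cases $|\lambda|(\mathbb E\xi^2-2)=\lambda$.

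For $D\ge|\lambda|$, draw $U$ from the ensemble of Theorem 2 with probability $|\lambda|/D$, and from the CUE otherwise. The two ensembles have the same limiting $\mathcal R[\,\cdot\,;f]$, and their mean form factors have ratio $1+o(1)$. This gives both $o(1/D)$ statements. By Eq. (1), the mixture changes the second moment by

$$\frac{|\lambda|}D\big(\mathbb E\xi^2-2+o(1)\big)D^2z(\tau)^2=D\big(\lambda z(\tau)^2+o(1)\big),$$

as claimed. ∎

## V. Conclusion

Local sine-kernel statistics, together with the correct ramp and plateau, fix the mean of the form factor noise and nothing else about its limiting law at a single integer time $t=O(D)$. A proof of Eq. (1) for a chaotic system, or even of a nonzero relative variance, must therefore use more than these two properties. The moments studied in Ref. [2] are thus a test of random matrix behavior that the usual local tests do not replace.

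Some restriction on time in Theorem 1 is necessary, by the classical Fejér kernel argument for power sums [7]. The function $\mathrm{SFF}(t)-D$ is a sum of $m=D(D-1)$ exponentials with unit coefficients. Positivity of the Fejér kernel gives

$$\sum_{|t|<2m}\Big(1-\frac{|t|}{2m}\Big)\big(\mathrm{SFF}(t)-D\big)^2\ge2m^2.$$

The term $t=0$ contributes $m^2$. For the matrices of Theorem 1, the terms $0<|t|\le D$ contribute $O(D^3)$. Since the weights sum to $2m$, some time $D<t<2D^2$ has $|\mathrm{SFF}(t)-D|\ge(2^{-1/2}-o(1))D$. We do not know where between the scales $D$ and $D^2$ noise first becomes unavoidable.

Two other questions remain open. Our use of Gauss sums requires integer times, so we have not treated Hamiltonians in continuous time. Our spectra are also engineered, and we make no claim that local quantum dynamics produces them.

## Appendix A: Proof of Lemma 2

We use two published results. The first is the Hasse–Davenport product formula [15, Thm. 11.3.5]. For $a\mid p-1$, it states that

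$$g(\chi^a)=c_a\,\chi(a^a)\prod_{\psi^a=1}g(\chi\psi),$$

where $|c_a|=1$ and $c_a$ does not depend on $\chi$.

The second is Katz's bound for hypergeometric sums [16, Thm. 8.4.2]. Let $u_\psi$ be integers indexed by characters, with $d=\sum_\psi|u_\psi|>0$, and let $r\in\mathbb F_p^\times$. Reading negative powers as powers of the complex conjugate,

$$\Big|\frac1{p-1}\sum_\chi\chi(r)\prod_\psi g(\chi\psi)^{u_\psi}\Big|\le\frac d{\sqrt p}.\tag{A1}$$

Indeed, by orthogonality the average is $p^{-d/2}$ times a hypergeometric sum whose two lists of characters are disjoint. The associated sheaf has rank at most $d$ and weights at most $d-1$.

Now fix a nonzero $(m_1,\dots,m_K)\in\mathbb Z^K$, and discard the $K!$ characters with $\chi^{K!}=1$. For the others, all the Gauss sums below have modulus one, and

$$\prod_{a=1}^Kg(\chi^a)^{m_a}=c\,\chi(r)\prod_\psi g(\chi\psi)^{u_\psi},\qquad u_\psi=\sum_{a:\ \psi^a=1}m_a.$$

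Here $|c|=1$, and $c$ and $r$ do not depend on $\chi$.

Let $a$ be the largest index with $m_a\ne0$. A character $\psi$ of order exactly $a$ has $u_\psi=m_a\ne0$. Also $d\le\sum_aa|m_a|$, independently of $p$. By Eq. (A1), the average of the monomial tends to zero. Weyl's criterion proves the lemma. ∎

## Appendix B: Discrepancy estimates

### 1. Proof of Lemma 4

We use the partial coloring theorem of Lovett and Meka [17]. Let $v_j\in\mathbb R^n$ and $x_0\in[-1,1]^n$, and let $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le n/16$. Then some $x\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$, and satisfies $|\langle x-x_0,v_j\rangle|\le\lambda_j\|v_j\|_2$ for all $j$. Their statement has coordinates arbitrarily close to $\pm1$, and the present form follows by compactness.

Start from zero and apply the theorem repeatedly to the $n$ coordinates not yet fixed, with $\lambda_j^2=16\log(2+16d_j/n)$. At step $r$ we have $n\le2^{-r}m$. Since $n\log(2+16d_j/n)$ increases with $n$, the total error in row $j$ is at most

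$$4\sum_{r\ge0}\sqrt{2^{-r}m\log(2+2^{r+4}d_j/m)}\le c\sqrt{m\log(2+d_j/m)}.\qquad∎$$

### 2. Proof of Lemma 5

Here $\lesssim$ denotes inequality up to an absolute constant. Consider one dyadic class, consisting of $m$ arcs with lengths in $(\ell/2,\ell]$. Then $m\ell\le2\delta$.

Replace each measure in the class by the uniform measure on $2^{k_0}$ points of its arc, allowing repetitions. For large $k_0$, this changes the coefficients with $t\le T$ by an arbitrarily small amount.

We now halve the number of points repeatedly. When each arc has $2^{k+1}$ points, pair them within the arc, keep one point of each pair, and double its weight. The coefficient at time $t$ changes by

$$2^{-k-1}\sum_{\text{pairs}}\pm\big(e(t\theta)-e(t\theta')\big).$$

There are $2^km$ pairs, and each difference has modulus at most $2\pi\min(1,t\ell)$.

Apply Lemma 4 to the real and imaginary parts, divided by this bound. Give both rows at time $t$ the parameter $d_t=2(1+t\ell)^2/\ell$. This is allowed because

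$$\sum_{t\ge1}\frac2{d_t}=\sum_{t\ge1}\frac{\ell}{(1+t\ell)^2}\le1.$$

The error in this halving step is

$$\lesssim2^{-k/2}\min(1,t\ell)\sqrt{m\log(2+d_t/m)}.$$

These errors are summable over $k\ge0$, and after the last step one point remains in each arc.

Since $d_t/m\ge1$, we have $\log(2+d_t/m)\lesssim(d_t/m)^{1/4}$. The total error of the class is therefore

$$\lesssim(m\ell)^{3/8}\,\ell^{-1/2}\min(1,t\ell)\,(1+t\ell)^{1/4}\lesssim\delta^{3/8}\sqrt t\,\min\big\{(t\ell)^{1/2},(t\ell)^{-1/4}\big\}.$$

The sum of the last factor over dyadic $\ell$ is bounded uniformly in $t$. Adding the classes proves the lemma. ∎
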